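# Adaptive Estimation in Linear Models with Stable Errors and Arbitrary Regression Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step R-estimators of Hallin, Swan, Verdebout and Veredas (2012) are efficient at one prespecified stable density. They require a fixed number $K$ of regressors, a convergent Gram matrix and the Noether condition. We construct a procedure that is efficient at all stable densities simultaneously, for every sequence of full-rank designs with $K=o(n)$. No condition is placed on leverages. Since normal limits need not exist for such designs, efficiency is measured against the Pitman distribution of a statistician who knows the error density. Our procedure recovers that distribution in total variation, and hence attains the known-density minimax risk, up to $o(1)$, for every bounded loss. The dimension condition is exact: for each sequence of designs, locally uniform recovery is possible if and only if $K/n\to0$.

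## 1. Introduction.

In a linear model with $\alpha$-stable errors, the best estimator of the regression coefficients depends on the tail index, skewness and scale, which are seldom known. Hallin, Swan, Verdebout and Veredas (2012), henceforth HSVV, approach this problem through ranks. Their main result (their Proposition 2.3) gives a one-step R-estimator that is root-$n$ consistent and asymptotically normal. It reaches the information bound at the density chosen to define its score.

That result has three restrictions. Efficiency holds at a single density, the number of regressors is fixed, and no observation may have nonvanishing leverage. The last restriction excludes regressors with stable non-Gaussian tails, as well as dummy variables for small groups. This paper removes all three and determines how many regressors can be allowed.

### 1.1. Earlier results on efficiency.

(a) *Adaptive estimators.* For fixed $K$ and vanishing leverages, the information bound can be reached without knowing the error density. This theory goes back to Stein (1956). For regression, see Dionne (1981), who uses ranks, Bickel (1982), and Koul and Susarla (1983). More recently, Feng *et al.* (2024) adapt within the class of convex M-estimators. Compton and Schramm (2026) treat symmetric log-concave mixture errors with well-conditioned random regressors.

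(b) *Many regressors.* The theory begun by Huber (1973) rests on small leverages. Mammen (1989) expands M-estimators when the maximal leverage $h$ satisfies $hn^{1/3}(\log n)^{2/3}\to0$. For R-estimators with a given, possibly nonmonotone, score, Tu *et al.* (2026) obtain asymptotic normality with sub-Gaussian regressors when $K^3(\log n)^3=o(n)$. Lei *et al.* (2018) prove coordinatewise normality of M-estimators with $K$ proportional to $n$, under light tails and conditions on the design.

(c) *Dominant observations.* With heavy-tailed regressors, limit laws are generally not normal. Davis and Wu (1997) derive them for M-estimators, and Samorodnitsky *et al.* (2007) for linear unbiased estimators. These results concern particular classes of estimators.

(d) *Pitman estimators.* When the error density is known, the flat-prior posterior of Pitman (1939) yields minimax procedures for every design and every sample size (Kiefer 1957). We know of no earlier result showing that this performance can be matched, for arbitrary designs, when the stable density is unknown.

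### 1.2. Adaptation under arbitrary designs.

We take (d) as the benchmark. It reduces asymptotically to the information bound in the setting of HSVV, and it remains meaningful outside that setting. Our main result, Proposition 2.4, is that **for any sequence of designs, the Pitman distribution can be recovered without knowing the stable density if and only if $K/n\to0$.** All stable laws are covered, including the Gaussian and the totally skewed ones.

The difficulty is that the error density must be learned at the root-$n$ rate, although some coefficients cannot be estimated consistently. We use the *minimum value* of a bounded loss, rather than its minimizer. Changing one error changes this value by nearly the amount it would if the coefficients were known. This yields a root-$n$ consistent estimator of the stable parameters. It also shows that root-$n$ errors in those parameters leave the Pitman distribution asymptotically unchanged.

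Several ingredients are borrowed. Bounding the fluctuations of a minimized empirical risk by resampling one observation is a known technique (Boucheron *et al.* 2003). Matching a statistic with its exact expectation is the principle of indirect inference (Gouriéroux *et al.* 1993). Orthogonalization of scores is due to Stein (1956), and discretization to Le Cam.

Unlike the estimator of HSVV, our procedure is not rank-based, and we make no claim of computational efficiency. Its guarantees concern a parametric model, to which countably many other regular families may be added. Proposition 3.2 shows that, when $K\to\infty$, they cannot be extended to all densities with finite Fisher information.

## 2. Adaptive estimation of regression coefficients.

### 2.1. Linear models with stable errors.

The observations $X=(X_1,\dots,X_n)^\top$ satisfy
$$X_i=a+c_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
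where $a\in\mathbb R$, $\beta\in\mathbb R^K$, and the $\epsilon_i$ are i.i.d. with density $f$. Both $K$ and the constants $c_i$ may depend on $n$. We assume only that the coefficients are identified.

**Assumption (A).** The space $V:=\{(a+c_i^\top\beta)_{i\le n}:a\in\mathbb R,\ \beta\in\mathbb R^K\}$ has dimension $p:=K+1$.

Let $\mathcal G$ be the $\sigma$-field generated by $X$ modulo $V$, or equivalently by $\epsilon$ modulo $V$. Let $\mathcal F$ be the class of absolutely continuous densities with $\mathcal I_f:=\int\varphi_f^2f<\infty$, where $\varphi_f:=-f'/f$.

A family $\{f_\theta:\theta\in\Theta\}\subset\mathcal F$, with $\Theta$ open in $\mathbb R^d$, is called *regular* if the following two conditions hold.

- The map $\theta\mapsto f_\theta^{1/2}$ is continuously differentiable into $L^2(\mathbb R)$, with derivative $\frac12\dot\ell_\theta f_\theta^{1/2}$.
- The function $\varphi_{f_\theta}$ and the $d$ components of $\dot\ell_\theta$ are linearly independent in $L^2(f_\theta)$.

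**Assumption (B).** Up to translation, $f$ belongs to a given model $\mathcal M$ that is a finite or countable union of regular families.

Up to translation, a stable law with $\alpha<2$ has characteristic exponent
$$\int\big(e^{iux}-1-iux1_{\{|x|\le1\}}\big)\nu(x)\,dx,\qquad \nu(x):=\big(\lambda_+1_{\{x>0\}}+\lambda_-1_{\{x<0\}}\big)|x|^{-1-\alpha}. \tag{2}$$
We divide the stable laws into four families: those with $\lambda_+,\lambda_->0$, those with $\lambda_+>0=\lambda_-$, those with $\lambda_->0=\lambda_+$, and the centered Gaussian laws. The first three are parametrized by $\alpha\in(0,2)$ and the nonzero $\lambda_\pm$, and the last by the variance.

**Proposition 2.1.** *Each of the four stable families is regular. Hence the class of all stable densities satisfies Assumption (B).*

Results of this kind go back to DuMouchel (1973). The Appendix gives a proof that includes $\alpha=1$ and total skewness.

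For a density $g$, let $\bar\Pi_g$ be the distribution on $\mathbb R^{K+1}$ with density proportional to
$$(a^*,\beta^*)\mapsto\prod_{i=1}^n g(X_i-a^*-c_i^\top\beta^*).$$
If the normalizing constant is zero or infinite, use the point mass at the least squares estimator. The *Pitman distribution* $\Pi_g$ is the $\beta^*$-marginal of $\bar\Pi_g$. It is unchanged when $g$ is translated.

When the errors have density $g$, their conditional law given $\mathcal G$ has density proportional to $g^{\otimes n}$ on $X+V$. Consequently,
$$\text{the law of }(X_i-a^*-c_i^\top\beta^*)_{i\le n}\text{ under }\bar\Pi_g\text{ is the conditional law of }\epsilon\text{ given }\mathcal G. \tag{3}$$

Write $\|\cdot\|_{\rm TV}$ for total variation distance. A sequence of data-dependent distributions $\hat\Pi$ on $\mathbb R^K$ is *adaptive at* a member $f_\theta$ of a regular family if
$$\sup_{a,\beta}\ \mathrm E_{f_{\theta_n},a,\beta}\big\|\hat\Pi-\Pi_{f_{\theta_n}}\big\|_{\rm TV}\to0\qquad\text{whenever }\theta_n=\theta+O(n^{-1/2}). \tag{4}$$
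As usual, local uniformity prevents a procedure from qualifying merely by guessing $\theta$.

### 2.2. Minimized-loss statistics.

For a $C^1$ function $\rho$ with bounded and integrable derivative, put
$$T(\rho):=\inf_{v\in V}\sum_{i=1}^n\rho(X_i-v_i)=\inf_{v\in V}\sum_{i=1}^n\rho(\epsilon_i-v_i).$$
This statistic is $\mathcal G$-measurable. Call $\rho$ *admissible for* $f$ if, for some $c>0$,
$$\int\{\rho(x-z)-\rho(x)\}f(x)\,dx\ge c\min(1,z^2)\qquad\text{for all }z\in\mathbb R. \tag{5}$$
With $w$ the standard normal density, define
$$\rho_g:=-g*w,\qquad \mathcal K_f:=\Big\{k\in C_c^\infty(\mathbb R):\int k\varphi_ff=0\Big\},\qquad r_n:=\Big(\frac pn\log\frac{en}p\Big)^{1/2}.$$
Note that $r_n\to0$ when $K/n\to0$.

**Proposition 2.2.** *Let Assumption (A) hold, with $K=0$ allowed, and let $f\in\mathcal F$.*

*(i) The function $\rho_f$ is admissible for $f$. So is $\rho_f+tk$, for each $k\in\mathcal K_f$ and all sufficiently small $t>0$.*

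*(ii) If $\rho$ is admissible for $f$ and the errors are i.i.d. with any density $g$, then*
$$\mathrm{Var}_g\Big(T(\rho)-\sum_{i=1}^n\rho(\epsilon_i)\Big)\le Cn\big(r_n+\|g-f\|_1\big), \tag{6}$$
*where $C$ depends only on $\rho$ and $f$.*

*(iii) Let $s\in L^2(f)$ satisfy $\int sf=\int s\varphi_ff=0$, and put $S_n:=n^{-1/2}\sum_is(\epsilon_i)$. If $K/n\to0$, then*
$$\mathrm E_f\big(S_n-\mathrm E_f[S_n\mid\mathcal G]\big)^2\to0.$$

Part (iii) says that eliminating any $o(n)$ regression coefficients costs no first-order information in directions orthogonal to location.

### 2.3. The adaptive procedure.

*Step 1: local estimators.* Fix a member $f_0=f_{\theta_0}$ of one of the regular families. The space $\mathcal K_{f_0}$ is dense in the orthogonal complement of $\varphi_{f_0}$ in $L^2(f_0)$. By linear independence of the scores, we can therefore choose $k=(k_1,\dots,k_d)^\top\in\mathcal K_{f_0}^d$ such that $\int k\dot\ell_{\theta_0}^\top f_0$ is invertible. Choose $t>0$ so that every $\rho_{f_0}+tk_j$ is admissible for $f_0$, and set
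$$M_n:=\frac1{nt}\Big(T(\rho_{f_0}+tk_j)-T(\rho_{f_0})\Big)_{j\le d},\qquad \mu_n(\theta):=\mathrm E_{f_\theta}M_n .$$
The function $\mu_n$ is known, since it does not involve $a$ or $\beta$.

Let $U\subset\Theta$ be a small closed ball centered at $\theta_0$. Its radius is fixed in the proof of Proposition 2.3 and does not depend on the design. The local estimator minimizes $|M_n-\mu_n(\theta)|$ over a fixed maximal $n^{-1/2}$-separated subset of $U$.

*Step 2: choice of a ball.* Countably many such balls $U_1,U_2,\dots$ cover the parameter sets of $\mathcal M$. Denote their local estimators by $\hat\theta_1,\hat\theta_2,\dots$. Define
$$\|g\|_*^2:=\int(g*w)g,\qquad \hat Q_l:=\inf_{\theta\in U_l}\Big\{\frac2nT(\rho_{f_\theta})+\|f_\theta\|_*^2\Big\}.$$
Let $\hat l$ be the first $l$ with $\hat Q_l\le\inf_m\hat Q_m+r_n^{1/2}$.

*Step 3: substitution.* Let $\hat f$ be the density indexed by $\hat\theta_{\hat l}$, and put $\hat\Pi:=\Pi_{\hat f}$.

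**Proposition 2.3.** *Let Assumptions (A) and (B) hold, with $K/n\to0$. Let $U_{l_0}$ be the first ball containing a point $\theta$ for which $f_\theta$ is a translate of $f$. Then $\mathrm P(\hat l=l_0)\to1$ and $\hat\theta_{l_0}-\theta=O_{\rm P}(n^{-1/2})$.*

We can now state the main result.

**Proposition 2.4.** *Consider any sequence of designs satisfying Assumption (A).*

*(i) If Assumption (B) holds and $K/n\to0$, then $\hat\Pi$ is adaptive at every member of $\mathcal M$. In particular, a single procedure is adaptive at all stable densities.*

*(ii) Conversely, if some procedure is adaptive at even one stable density, then $K/n\to0$.*

## 3. Consequences and limits.

An estimator or region is *equivariant* if adding $(a+c_i^\top\beta)_{i\le n}$ to $X$ translates it by $\beta$. The following proposition expresses Proposition 2.4 in terms of risks, coverage and limit laws.

**Proposition 3.1.** *Let Assumptions (A) and (B) hold, with $K/n\to0$.*

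*(i) Let $\mathcal L_n:\mathbb R^K\to[0,1]$ be any measurable losses. Let $\hat\beta$ be an equivariant estimator minimizing $t\mapsto\int\mathcal L_n(t-\beta^*)\,d\hat\Pi(\beta^*)$ to within $1/n$. Then*
$$\sup_{a,\beta}\mathrm E_{f,a,\beta}\mathcal L_n(\hat\beta-\beta)\le\inf_{\tilde\beta}\sup_{a,\beta}\mathrm E_{f,a,\beta}\mathcal L_n(\tilde\beta-\beta)+o(1).$$
*The infimum is over all estimators, including those that use $f$. The $o(1)$ term does not depend on the losses.*

*(ii) An equivariant region with $\hat\Pi$-probability at least $1-\eta$ covers $\beta$ with probability at least $1-\eta-o(1)$.*

*(iii) Suppose that $f$ is stable and that the design assumptions of HSVV hold: $K$ is fixed, $\sum_ic_i=0$, $n^{-1}\sum_ic_ic_i^\top\to\mathbb K^{-2}$ with $\mathbb K$ positive definite, and $\max_i|c_i|^2/n\to0$. Then the coordinatewise median $\hat\beta$ of $\hat\Pi$ satisfies*
$$n^{1/2}(\hat\beta-\beta)\Rightarrow\mathcal N(0,\mathcal I_f^{-1}\mathbb K^2).$$

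*(iv) Within each of the four stable families, $\theta$ can be estimated with the asymptotic covariance that is optimal when $\beta$ is known and only $a$ and $\theta$ are unknown.*

Part (iii) is the efficiency conclusion of HSVV, now valid at every stable density at once. In part (i), the loss may measure any contrast, or any norm of the whole vector, on any scale.

Some restriction on the error model is necessary when $K$ diverges, however slowly.

**Proposition 3.2.** *Let $K\to\infty$ and $K/n\to0$. There are designs satisfying Assumption (A) for which no procedure $\tilde\Pi$ has $\mathrm E_{f,0,0}\|\tilde\Pi-\Pi_f\|_{\rm TV}\to0$ for every $f\in\mathcal F$.*

## 4. Conclusion.

With stable errors, ignorance of the tail index, skewness and scale costs nothing asymptotically for inference on the regression coefficients, provided that $K=o(n)$. This holds whatever the regression constants are, and $K=o(n)$ is necessary for adaptation in the sense of (4).

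We have not evaluated the known-density risk for general designs. Nor have we treated adaptation over all of $\mathcal F$ when $K$ is bounded and the Noether condition fails. Finding a polynomial-time version of the procedure is also left open.

## 5. Appendix.

Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the design.

**Proof of Proposition 2.1.** The Gaussian case is immediate. For the other families, work in a small neighborhood of a parameter value, and fix $\sigma$ with $1<\sigma<1+\alpha$ on the closure of that neighborhood.

Split (2) at $|x|=1$. The exponent of the small jumps has real part at most $-c|u|^\alpha$ for $|u|\ge1$, and all its derivatives in $(u,\theta)$ grow at most polynomially in $u$. The corresponding density $h_\theta$ is therefore a smooth function of $\theta$ with values in the Schwartz space.

The functions with $\sup_x(1+|x|)^\sigma|h(x)|<\infty$ form a Banach algebra under convolution, after rescaling the norm. The large-jump density $\nu_1:=\nu1_{\{|x|>1\}}$ is a smooth function of $\theta$ with values in this algebra, and
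$$f_\theta=e^{-\int\nu_1}\sum_{j\ge0}\frac{h_\theta*\nu_1^{*j}}{j!}.$$
Hence $f_\theta(x)$ is smooth in $(x,\theta)$. Moreover, $f$ and its derivatives of order at most two are bounded by $B(x):=C(1+|x|)^{-\sigma}$ on a ball of fixed radius $r$ around $(x,\theta)$.

We now use the argument of Glaeser (1963). Where $f>0$, take a step of length $t=r(f/B)^{1/2}\le r$ against the gradient. Nonnegativity gives $0\le f-t|\nabla f|+Bt^2/2$, so
$$|\nabla f^{1/2}|^2\le C(1+|x|)^{-\sigma}.$$
Thus $f_\theta\in\mathcal F$, and $\theta\mapsto f_\theta^{1/2}(x)$ is locally Lipschitz with a square-integrable Lipschitz constant.

A stable density is positive everywhere, except when $\alpha<1$ and $\lambda_+\lambda_-=0$. In that case it is positive exactly on an open half-line (Zolotarev 1986), whose endpoint is continuous in $\theta$. For each $\theta_0$ and all but at most one $x$, the map $\theta\mapsto f_\theta^{1/2}(x)$ is therefore $C^1$ near $\theta_0$. Dominated convergence gives continuous differentiability in $L^2$.

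Finally, suppose that a directional derivative of $f_\theta$ in $\theta$ is a multiple of $f_\theta'$. Taking Fourier transforms shows that (2), with $\nu$ replaced by its directional derivative $\dot\nu$, is linear in $u$. Uniqueness in the Lévy–Khintchine formula, applied to the positive and negative parts of $\dot\nu$, gives $\dot\nu=0$. On the two half-lines,
$$\dot\nu(x)=(\dot\lambda_\pm-\dot\alpha\lambda_\pm\log|x|)\,|x|^{-1-\alpha},$$
so the direction is zero. Since $\varphi_{f_\theta}\ne0$, linear independence follows. $\square$

**Proof of Proposition 2.2.** (i) Write $\phi_f$ for the characteristic function of $f$. For $\rho=\rho_f$, the left side of (5) equals
$$\frac1{2\pi}\int|\phi_f(u)|^2e^{-u^2/2}(1-\cos uz)\,du .$$
This is at least $c\min(1,z^2)$, because $|\phi_f|\ge1/2$ near zero.

For $k\in\mathcal K_f$, integration by parts gives $\int k'f=0$. Hence
$$\Big|\int\{k(x-z)-k(x)\}f(x)\,dx\Big|\le C\min(1,z^2),$$
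and (5) persists for $\rho_f+tk$ when $t$ is small.

(ii) Let $G$ be the distribution function of $g$, and put
$$D_n:=\sup_{v\in V}\Big|\sum_i\big(1_{\{\epsilon_i\le v_i\}}-G(v_i)\big)\Big|.$$
Given $\epsilon$, the sets $\{i:\epsilon_i\le v_i\}$, $v\in V$, cannot shatter $p+1$ indices. Indeed, some nonzero vector $u$ supported on those indices is orthogonal to $V$. Then $u^\top(v-\epsilon)$ does not depend on $v$, which excludes a sign pattern.

By Sauer's lemma there are at most $(en/p)^p$ such sets. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathrm E_gD_n\le2\big\{2n\log\big(2(en/p)^p\big)\big\}^{1/2}\le4nr_n. \tag{7}$$

Put $m_g(z):=\int\rho(x-z)g(x)\,dx$. We have $\rho(x)=\rho(\infty)-\int1_{\{x\le t\}}\rho'(t)\,dt$, and $V$ contains the constant vectors. Therefore
$$\sup_{v\in V}\Big|\sum_i\{\rho(\epsilon_i-v_i)-m_g(v_i)\}\Big|\le\|\rho'\|_1D_n. \tag{8}$$

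Let $R:=T(\rho)-\sum_i\rho(\epsilon_i)\le0$. From a countable dense subset of $V$, choose a measurable $\delta=\delta(\epsilon)$ with
$$\sum_i\{\rho(\epsilon_i-\delta_i)-\rho(\epsilon_i)\}\le R+1/n .$$
By (5), and by (8) at $v=\delta$ and $v=0$,
$$c\sum_i\min(1,\delta_i^2)\le\sum_i\{m_f(\delta_i)-m_f(0)\}\le2\|\rho'\|_1D_n+2n\|\rho\|_\infty\|g-f\|_1+1/n. \tag{9}$$

Let $R^{(j)}$ be the value of $R$ after $\epsilon_j$ is replaced by an independent copy. Using the same $\delta$ as a candidate in the new infimum gives
$$R^{(j)}-R\le1/n+2\sup_x|\rho(x-\delta_j)-\rho(x)|\le1/n+C\min(1,|\delta_j|).$$
The Efron–Stein inequality states that $\mathrm{Var}\,R\le\sum_j\mathrm E(R^{(j)}-R)_+^2$. Combining it with (7) and (9), and using $nr_n\ge1$, proves (6).

(iii) Let $k\in\mathcal K_f$ and take $t$ as in (i). The statistic $W:=\{T(\rho_f+tk)-T(\rho_f)\}/t$ is $\mathcal G$-measurable. By (6), $\mathrm{Var}_f(W-\sum_ik(\epsilon_i))\le C_knr_n$. Since conditional expectation is an orthogonal projection,
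$$\|S_n-\mathrm E[S_n\mid\mathcal G]\|_2\le\|S_n-n^{-1/2}(W-\mathrm EW)\|_2\le\|s-k\|_{L^2(f)}+(C_kr_n)^{1/2}.$$
The space $\mathcal K_f$ is the kernel of the continuous functional $k\mapsto\int k\varphi_ff$ on a dense subspace of $L^2(f)$. It is thus dense in the kernel of that functional on $L^2(f)$. Let $n\to\infty$, and then $k\to s$. $\square$

**Proof of Proposition 2.3.** Consider first a ball $U$ of radius $\eta$ as in Step 1. Write
$$M_n=n^{-1}\sum_ik(\epsilon_i)+E_n .$$
The map $\theta\mapsto\int kf_\theta$ is $C^1$ with invertible derivative at $\theta_0$. Hence, for small $\eta$ and $\theta,\vartheta\in U$,
$$c|\vartheta-\theta|\le\Big|\int k(f_\vartheta-f_\theta)\Big|\le C|\vartheta-\theta|,\qquad \|f_\vartheta^{1/2}-f_\theta^{1/2}\|_2\le C|\vartheta-\theta|, \tag{10}$$
with constants independent of $\eta$.

For $0<u<1$, put $g_u:=(1-u)f_\theta+uf_\vartheta$ and $s_u:=(f_\vartheta-f_\theta)/g_u$. Then $\int s_ug_u=0$ and $\|g_u-f_0\|_1\le C\eta$. Also,
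$$\int s_u^2g_u\le\frac{2\|f_\vartheta^{1/2}-f_\theta^{1/2}\|_2^2}{\min(u,1-u)} .$$
Since $E_n$ is bounded, differentiating the product density gives
$$\frac d{du}\mathrm E_{g_u}E_n=\mathrm{Cov}_{g_u}\Big(E_n,\sum_is_u(\epsilon_i)\Big).$$
By (6), each component of $E_n$ has variance at most $C(r_n+\eta)/n$ under $g_u$. Apply the Cauchy–Schwarz inequality and integrate over $u$ to obtain
$$|\mathrm E_{f_\vartheta}E_n-\mathrm E_{f_\theta}E_n|\le C(r_n+\eta)^{1/2}|\vartheta-\theta|. \tag{11}$$

Fix $\eta$ so small that $C(2\eta)^{1/2}\le c/2$, with $C$ from (11) and $c$ from (10). Once $r_n\le\eta$,
$$\tfrac c2|\vartheta-\theta|\le|\mu_n(\vartheta)-\mu_n(\theta)|\le C|\vartheta-\theta|\qquad\text{on }U. \tag{12}$$
Under $f_\theta$ with $\theta\in U$, (6) gives $M_n-\mu_n(\theta)=O_{\rm P}(n^{-1/2})$. Some grid point $\vartheta$ lies within $n^{-1/2}$ of $\theta$. The local estimator $\hat\theta$ therefore satisfies
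$$|\mu_n(\hat\theta)-\mu_n(\theta)|\le2|M_n-\mu_n(\theta)|+|\mu_n(\vartheta)-\mu_n(\theta)|=O_{\rm P}(n^{-1/2}),$$
and (12) shows that it is root-$n$ consistent. Translating the error density changes none of these statistics. This proves the assertion about $\hat\theta_{l_0}$.

It remains to study $\hat l$. Because $V$ contains the constants, $\inf_{v\in V}\sum_im(v_i)=n\inf_zm(z)$ for any bounded function $m$. Also, $\|\rho_g'\|_1\le1$ for every density $g$. By (8), uniformly in $g$,
$$\Big|\frac2nT(\rho_g)+\|g\|_*^2+\|f\|_*^2-\Delta(g)^2\Big|\le\frac{2D_n}n=O_{\rm P}(r_n), \tag{13}$$
where $\Delta(g):=\inf_z\|f-g(\cdot-z)\|_*$.

The function $\Delta$ is continuous in $L^1$ and vanishes only at translates of $f$. To see the latter, note that $\|\cdot\|_*$ is a norm. Moreover, $\|f-g(\cdot-z)\|_*^2$ is continuous in $z$ and tends to $\|f\|_*^2+\|g\|_*^2$ as $|z|\to\infty$.

By compactness, $\Delta$ is bounded away from zero on each $U_l$ with $l<l_0$, while its minimum on $U_{l_0}$ is zero. Since $r_n=o(r_n^{1/2})$ and $r_n^{1/2}\to0$, (13) gives $\mathrm P(\hat l=l_0)\to1$. $\square$

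**Proof of Proposition 2.4.** *A likelihood expansion.* Fix $f=f_\theta$ in a regular family, and write $\varphi=\varphi_f$. Define
$$\kappa:=\mathcal I_f^{-1}\int\dot\ell_\theta\varphi f,\qquad s:=\dot\ell_\theta-\kappa\varphi,\qquad \Sigma:=\int ss^\top f,\qquad S_n:=n^{-1/2}\sum_is(\epsilon_i).$$
The components of $s$ are centered and orthogonal to $\varphi$, and $\Sigma$ is positive definite. For bounded $\tau_n$, put
$$\theta_n:=\theta+n^{-1/2}\tau_n,\qquad g_n(x):=f_{\theta_n}(x+n^{-1/2}\kappa^\top\tau_n).$$
Then $\Pi_{g_n}=\Pi_{f_{\theta_n}}$. Regularity, finiteness of $\mathcal I_f$ and continuity of translation in $L^2$ give
$$n^{1/2}(g_n^{1/2}-f^{1/2})-\tfrac12\tau_n^\top sf^{1/2}\to0\quad\text{in }L^2.$$

Let $P:=f^{\otimes n}$ and $Q:=g_n^{\otimes n}$, and let $L$ be the density of the $P$-absolutely continuous part of $Q$. The standard quadratic-mean expansion (Le Cam and Yang 2000) yields
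$$\log L=\tau_n^\top S_n-\tfrac12\tau_n^\top\Sigma\tau_n+o_P(1). \tag{14}$$
Thus $P$ and $Q$ are mutually contiguous, $L$ is uniformly integrable, and $\|Q-LP\|_1\to0$. Here $\|\cdot\|_1$ is the total variation norm of a signed measure.

Put $\bar L:=\mathrm E_P[L\mid\mathcal G]$. We claim that
$$K/n\to0\quad\Longrightarrow\quad\mathrm E_P|L-\bar L|\to0. \tag{15}$$
By (14) and Proposition 2.2(iii), $L-\tilde L=o_P(1)$ for some nonnegative $\mathcal G$-measurable $\tilde L$. For each fixed $M$,
$$\mathrm E_P|L-\bar L|\le2\mathrm E_P|L-\min(\tilde L,M)|\le2\mathrm E_P(L-M)_++o(1).$$
Uniform integrability proves (15).

*Part (i).* Write $P(\cdot\mid\mathcal G)$ and $Q(\cdot\mid\mathcal G)$ for the conditional laws given by (3). Let $Q'$ have the same $\mathcal G$-marginal as $\bar LP$ and conditional law $Q(\cdot\mid\mathcal G)$. The distance between $Q'$ and $Q$ equals that between their $\mathcal G$-marginals, so $\|Q'-Q\|_1\le\|\bar LP-Q\|_1$. Therefore, by (15),
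$$\mathrm E_P\big[\bar L\,\|P(\cdot\mid\mathcal G)-Q(\cdot\mid\mathcal G)\|_1\big]=\|\bar LP-Q'\|_1\le2\|\bar LP-Q\|_1\to0 .$$
By (14) and (15), $\bar L$ is bounded away from zero in probability. Using (3) and integrating out the intercept, we obtain
$$\|\Pi_{f_{\theta_n}}-\Pi_{f_\theta}\|_{\rm TV}=o_P(1)\qquad\text{whenever }\theta_n=\theta+O(n^{-1/2}). \tag{16}$$

Apply (16) in the family containing $U_{l_0}$. A ball of radius $Mn^{-1/2}$ contains a bounded number of grid points. A union bound and Proposition 2.3 then give $\|\hat\Pi-\Pi_f\|_{\rm TV}=o_P(1)$.

For the sequence $\theta_n$ in (4), another application of (16) gives $\|\hat\Pi-\Pi_{f_{\theta_n}}\|_{\rm TV}=o_P(1)$. This distance is bounded and $\mathcal G$-measurable, so its law does not depend on $(a,\beta)$. Contiguity now proves (4).

*Part (ii).* Let $f$ be stable, and take $\tau_n=\tau\ne0$. Both $P$ and $Q$ are laws covered by (4), with $\beta=0$. If some procedure is adaptive, contiguity gives $\|\Pi_f-\Pi_{g_n}\|_{\rm TV}\to0$ in $Q$-probability.

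Let $\mathcal G_1\supset\mathcal G$ be generated by $X$ modulo constant vectors. By (3), the conditional laws on $\mathcal G_1$ given $\mathcal G$ are the images of $\Pi_f$ and $\Pi_{g_n}$ under the same map. In addition, the $\mathcal G$-marginals of $Q$ and $\bar LP$ differ by $o(1)$. Hence $Q$ and $\bar LP$ differ by $o(1)$ on $\mathcal G_1$, which means that
$$\mathrm E_P\big|\mathrm E_P[L\mid\mathcal G_1]-\bar L\big|\to0 .$$
Now (15), applied with $K=0$, gives $\mathrm E_P|L-\mathrm E_P[L\mid\mathcal G_1]|\to0$. Consequently $L-\bar L=o_P(1)$.

By (14), $\tau^\top S_n=W_n+o_P(1)$ for some $\mathcal G$-measurable $W_n$. The variables $(\tau^\top S_n)^2$ are uniformly integrable. Truncating $W_n$ at a large fixed level therefore shows that
$$\big\|\tau^\top S_n-\mathrm E_P[\tau^\top S_n\mid\mathcal G]\big\|_2\to0. \tag{17}$$

We bound this norm from below. The set $\{f>0\}$ is an open interval on which $f$ is smooth and $\tau^\top s$ is not almost everywhere constant. Choose $\chi\in C_c^\infty(\{f>0\})$ with
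$$A:=-\int\chi'(x)\,\tau^\top s(x)\,dx\ne0 .$$
Put $\psi:=\chi/f-\int\chi$, so that $\int\psi f=0$. With $H$ the orthogonal projection onto $V$, define
$$Z:=\sum_{i,j}H_{ij}\varphi(\epsilon_i)\psi(\epsilon_j)-\sum_iH_{ii}\psi'(\epsilon_i).$$
For $u\perp V$, integration by parts gives
$$\mathrm E_P\big[Ze^{iu^\top\epsilon}\big]=i\,\mathrm E_P\Big[e^{iu^\top\epsilon}\sum_j(Hu)_j\psi(\epsilon_j)\Big]=0 .$$
Thus $\mathrm E_P[Z\mid\mathcal G]=0$.

The functions $\varphi$, $\psi$ and $\varphi\psi-\psi'$ are centered and square-integrable. It follows that $\mathrm E_PZ^2\le C\sum_{i,j}H_{ij}^2=Cp$, and that only the diagonal terms of $Z$ are correlated with $S_n$. Since
$$(\varphi\psi-\psi')f=-\chi'-\Big(\int\chi\Big)\varphi f$$
and $s$ is orthogonal to $\varphi$, we find $\mathrm E_P[Z\,\tau^\top S_n]=Apn^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\big\|\tau^\top S_n-\mathrm E_P[\tau^\top S_n\mid\mathcal G]\big\|_2\ge c\,(p/n)^{1/2}.$$
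Together with (17), this forces $p/n\to0$. $\square$

**Proof of Proposition 3.1.** (i) A measurable equivariant near-minimizer exists. When $\hat\Pi$ has a density, the criterion is continuous in $t$, and it suffices to search the rational translates of the least squares estimator. Otherwise a fixed translate will do.

Put $J:=\inf_t\int\mathcal L_n(t-\beta^*)\,d\Pi_f(\beta^*)$, which is $\mathcal G$-measurable. By (3) and equivariance,
$$\mathrm E\,\mathcal L_n(\hat\beta-\beta)=\mathrm E\int\mathcal L_n(\hat\beta-\beta^*)\,d\Pi_f(\beta^*)\le\mathrm EJ+2\,\mathrm E\|\hat\Pi-\Pi_f\|_{\rm TV}+1/n .$$

It remains to show that $\mathrm EJ$ is at most the minimax risk. Fix $n$, and give $(a,\beta)$ the uniform prior on $B_M:=[-M,M]^p$. The posterior is $\bar\Pi_f$ conditioned on $B_M$, and its distance from $\bar\Pi_f$ is $\bar\Pi_f(B_M^c)$. The difference between a draw from $\bar\Pi_f$ and the true parameter has a law that does not depend on that parameter. Hence $\mathrm E\bar\Pi_f(B_M^c)\to0$ as $M\to\infty$. The Bayes risks therefore tend to $\mathrm EJ$, as required.

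(ii) By (3), an equivariant region $\mathcal C$ has coverage probability $\mathrm E\Pi_f(\mathcal C)$. Apply Proposition 2.4(i).

(iii) A stable density is positive and continuous at its median. After centering the intercept at that median, an equivariant LAD estimator of $(a,\beta)$ is root-$n$ consistent (Pollard 1991). By (3), $\bar\Pi_f$ then concentrates in $O_{\rm P}(n^{-1/2})$ neighborhoods of the true parameter.

The model is also locally asymptotically normal in $(a,\beta)$, with block-diagonal information. These two facts give the Bernstein–von Mises approximation, as in the proof of Theorem 10.1 of van der Vaart (1998):
$$\Big\|\Pi_f-\mathcal N\Big(\beta+\frac{\mathbb K^2}{n\mathcal I_f}\sum_ic_i\varphi_f(\epsilon_i),\ \frac{\mathbb K^2}{n\mathcal I_f}\Big)\Big\|_{\rm TV}=o_{\rm P}(1).$$
By Proposition 2.4(i), the same holds for $\hat\Pi$. Its coordinatewise median is thus within $o_{\rm P}(n^{-1/2})$ of the displayed mean. The central limit theorem completes the proof.

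(iv) Take $\mathcal M$ to be the given family. Proposition 2.3 provides a discretized root-$n$ consistent estimator $\hat\theta$. Let $\Lambda(\theta)$ be the log-likelihood of $X$ modulo $V$. By (14) and (15), for bounded $\tau_n$,
$$\Lambda(\theta+n^{-1/2}\tau_n)-\Lambda(\theta)=\tau_n^\top S_n-\tfrac12\tau_n^\top\Sigma\tau_n+o_{\rm P}(1).$$
Local discreteness allows this expansion to be used at $\hat\theta+n^{-1/2}\tau$ for each fixed $\tau$. First and second differences of $\Lambda$ at $\hat\theta$, with step $n^{-1/2}$, then give statistics
$$\hat\Sigma=\Sigma+o_{\rm P}(1),\qquad \hat S=S_n-n^{1/2}\Sigma(\hat\theta-\theta)+o_{\rm P}(1).$$
Le Cam's one-step estimator $\tilde\theta:=\hat\theta+n^{-1/2}\hat\Sigma^{-1}\hat S$ satisfies
$$n^{1/2}(\tilde\theta-\theta)=\Sigma^{-1}S_n+o_{\rm P}(1).$$
The matrix $\Sigma$ is the efficient information for $\theta$ in an i.i.d. sample with unknown location. $\square$

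**Proof of Proposition 3.2.** Let $c_i$ be the $i$th unit vector for $i\le K$, and zero otherwise. Choose $n_1<n_2<\cdots$ such that $K\ge4^l$ at $n=n_l$. Construct a probability vector $(q_j)_{j\ge1}$ by splitting mass $2^{-l}$ equally among $n_l^2$ new indices, for each $l\ge1$.

Fix $h\in\mathcal F$ supported on $[0,1]$. For independent fair coins $\omega_j\in\{0,1\}$, put
$$f_\omega(x):=\sum_jq_j\,h(x-10j-5\omega_j).$$
Then $f_\omega\in\mathcal F$. Call the cell $[10j-2,10j+8)$ *empty* if it contains no observation. At $n=n_l$, the empty cells have total mass at least $K^{-1/2}-1/n$.

Draw $(a^*,\beta^*)$ from $\bar\Pi_{f_\omega}$, and put $\epsilon_i^*:=X_i-a^*-c_i^\top\beta^*$. Given $\omega$, both $(\epsilon_i)_{i>K}$ and $(\epsilon_i-a^*)_{i>K}$ are i.i.d. samples from $f_\omega$, by (3). Their empirical distribution functions have the same limit, so $a^*\to0$ in probability.

Given $(\omega,X,a^*)$, the variables $\epsilon_1^*,\dots,\epsilon_K^*$ are i.i.d. with density $f_\omega$. Along $n_l$, at least one of them lies in an empty cell with probability tending to one.

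Let $A_\omega$ be the set of $\beta^*$ with the following two properties.

- Some $X_i-\beta_i^*$, $i\le K$, lies in an empty cell.
- For the first such $i$, with cell index $j$, we have $X_i-\beta_i^*\in10j+5\omega_j+[-1,2]$.

The preceding facts show that $\mathrm E\,\Pi_{f_\omega}(A_\omega)\to1$ along $n_l$, where the expectation includes $\omega$. Given $X$, however, the coins of the empty cells are still fair. Each fixed $\beta^*$ therefore belongs to $A_\omega$ with conditional probability at most $1/2$. Hence $\mathrm E\,\tilde\Pi(A_\omega)\le1/2$ for every procedure $\tilde\Pi$, and
$$\liminf_{l\to\infty}\ \mathrm E\|\tilde\Pi-\Pi_{f_\omega}\|_{\rm TV}\ge1/2 .$$
By dominated convergence, $\mathrm E_{f_\omega,0,0}\|\tilde\Pi-\Pi_{f_\omega}\|_{\rm TV}$ cannot tend to zero for every $\omega$. $\square$
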